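\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{The lifetime of norms in open populations with topological interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The lifetime of norms under topological interactions}
\institute{}
\maketitle

\begin{abstract}
We ask how long a shared opinion, or \emph{norm}, can outlive the people who hold it. Each of $n$ agents is attracted by her $k$ nearest neighbors, and at regular times a random agent is replaced by a newcomer with a random opinion. We let $k/n\to p\in(0,1)$, with replacements as fast as the relaxation of opinions, and start from a fixed number of clusters, each with a share of the population above $p$. In any dimension, if every norm is the nearest one for more than a fraction $p$ of the newcomers, then all norms stay in place for at least $e^{\gamma n-o(n)}$ generations, with an explicit $\gamma>0$. If some fraction is below $p$, a norm is lost within a bounded number of generations. The rate $\gamma$ is exact when the smallest fraction is below a second explicit threshold. It is also exact for a single norm outside the convex hull of the newcomers' opinions. In the latter case no rule for choosing $k$ neighbors achieves a larger rate, and reciprocal rules, such as bounded confidence, forget the norm in a bounded number of generations.
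\end{abstract}

\section{Introduction}

Societies keep their norms while losing all of their members. This fact is hard to reconcile with averaging models of opinion formation. If influence is reciprocal, as in bounded confidence models~\cite{HK,BHT10}, then interactions preserve the average opinion, so the average is brought to that of the newcomers as soon as the population has been renewed a few times. More basically, averaging dynamics commute with translations: once a norm has been displaced, nothing pulls it back.

Ceragioli, Frasca and Rossi~\cite{CFR} have suggested that \emph{limited attention} may be a source of stability. In the model they study, which first appeared in~\cite{Aydogdu}, every agent is attracted by her $k$ nearest neighbors; such interactions are called \emph{topological}~\cite{Ballerini}. They show that a cluster at equilibrium is not moved by one arrival, nor by one departure if it has more than $k+1$ members, and they close by relating this robustness to the persistence of norms in groups whose composition changes. However, these results cannot be iterated. A newcomer never reaches a cluster in finite time, so after a few generations there is no exact cluster left to which they could apply.

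In this paper we prove that the suggestion is correct under sustained turnover, and we measure the effect. At regular times, a random agent is replaced by a newcomer whose opinion is drawn from a fixed distribution. We let $n\to\infty$ with $k/n\to p\in(0,1)$, with a fixed number of initial clusters whose shares of the population exceed $p$, and with replacements and relaxation on the same time scale. Call \emph{intake} of a norm the fraction of newcomers for whom it is the nearest one. Our results are the following.
\begin{itemize}
\item If all intakes exceed $p$, the norms stay in place for at least $e^{\gamma n-o(n)}$ generations, where $\gamma>0$ is given by formula~\eqref{eq:gamma} (Theorem~\ref{thm:lower}). If some intake is below $p$, a norm is lost in $O(1)$ generations (Theorem~\ref{thm:upper}).
\item The rate $\gamma$ is exact if the smallest intake is below a second threshold, or if the corresponding norm is separated by a hyperplane from the newcomers and the other norms (Theorem~\ref{thm:upper}).
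\item For a single norm separated from the newcomers, \emph{no rule for choosing $k$ neighbors has a larger rate}, even if it knows all ages and the whole future (Theorem~\ref{thm:optimal}). Reciprocal rules forget such a norm in $O(1)$ generations (Proposition~\ref{prop:reciprocal}).
\end{itemize}
These results hold in every dimension and for every way of breaking ties. We also obtain exponential lifetimes, without the exact rate, for Poisson replacement times and, in a scalar special case with sufficiently spaced replacements, for every fixed $k\ge1$.

The mechanism is that the dynamics sorts the agents by age. An agent of age $a$ lies at a distance from her elders that is exponentially small in $a$, and therefore the oldest members of a cluster pay no attention to much younger agents. A seniority rule thus emerges among agents who observe only opinions. The difficulty is that newcomers also attract each other on their way to a norm. A group of newcomers moves more slowly than a single one, can be joined by later arrivals, and becomes autonomous if it reaches size $k+1$. Our main estimate (Proposition~\ref{prop:seniority}) controls this feedback at all scales, without loss in the exponential rate.

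The closest earlier results are the robustness properties in~\cite{CFR} and their discrete-time counterparts in~\cite{RF}, which follow the approach of~\cite{BHT09} and concern isolated disruptions of an equilibrium. Sustained turnover has been studied for metric interactions. Carletti et al.~\cite{Carletti} replace agents at a constant pace, as we do, and find that the cluster migrates; Grauwin and Jensen~\cite{GJ} study groups that outlast their members; Nugent et al.~\cite{NGW} derive an age-structured mean-field equation. Open averaging systems are analyzed through their moments in~\cite{HM}, and the preservation of a majority between two actions in~\cite{VMN}. The idea that ignoring distant values protects an average is classical in fault-tolerant agreement~\cite{Dolev}, where the set of reliable agents is fixed, whereas here every agent starts as an outsider. We are not aware of earlier lifetime estimates for topological interactions.

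Section~\ref{sect:model} defines the open model, Section~\ref{sect:analysis} contains the results and their proofs, and Section~\ref{sect:conclusion} comments on them.

\section{Mathematical model}\label{sect:model}

Let $1\le k<n$ and $K=k+1$. Each of $n$ agents has an opinion $x_i\in\real^d$. In~\cite{CFR}, opinions evolve by $\dot x_i=\sum_{j\in\mathcal N_i}(x_j-x_i)$, where $\mathcal N_i$ is the set of the $k$ agents nearest to $i$. We replace one agent every $\tau$ time units and take $\tau$ as the new unit of time. With $\kappa=K\tau$, the dynamics between replacements reads
\begin{equation}\label{eq:model}
\dot x_i=\tau\sum_j w_{ij}(x_j-x_i)=\kappa(\hat x_i-x_i),\qquad \hat x_i=\frac1K\sum_j w_{ij}x_j ,
\end{equation}
where
\begin{equation}\label{eq:budget}
w_{ij}\in[0,1],\qquad w_{ii}=1,\qquad \sum_j w_{ij}=K .
\end{equation}
A \emph{$k$-neighbor solution} is a path that, between replacements, is absolutely continuous and satisfies \eqref{eq:model}--\eqref{eq:budget} almost everywhere for some measurable weights. It is a \emph{topological solution} if moreover
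\begin{equation}\label{eq:nearest}
w_{ij}>0\ \text{ and }\ |x_\ell-x_i|<|x_j-x_i|\quad\Longrightarrow\quad w_{i\ell}=1 .
\end{equation}
Thus fractional weights only occur at ties. The right-hand sides allowed by \eqref{eq:budget}--\eqref{eq:nearest} form a nonempty compact convex set, which is upper semicontinuous in $x$ and has linear growth. Hence topological solutions exist for all times from every state~\cite{AC}. They include all the Carath\'eodory and Krasovskii solutions considered in~\cite{CFPR} for this equation, and we do not need them to be unique.

\begin{remark}
In~\cite{CFR}, ties go to the lower index, the right derivative must satisfy the equation at all times, and existence of such solutions is conjectured. They are topological solutions, but they need not exist. Take $k=2$, $\tau=1$ and $x=(-1,-1,0,2,3,4)$. The tie rule gives $\dot x_3=-2$, $\dot x_4=-1$, $\dot x_6=-3$, so $2x_4-x_3-x_6$ becomes positive. For small $t>0$ we then have $\mathcal N_4=\{5,6\}$ and $\dot x_4$ close to $3$, which contradicts $\dot x_4(0^+)=-1$. A similar planar example is in~\cite{CFPR}.
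\end{remark}

The agents present at time $t_0=0$ are the \emph{founders}. At each of the times $0<t_1<t_2<\cdots$, one agent leaves and a \emph{newcomer} takes her seat; the state is right-continuous. The \emph{age} of an agent is the time since her arrival, and founders arrive at time $0$. In the \emph{random turnover}, $t_s=s$, the seat is uniformly random, the newcomer's opinion has law $\nu$, and all these choices are independent. An agent then stays on average for $n$ time units, which we call a \emph{generation}.

Except in Section~\ref{sect:special}, we let $n\to\infty$ under the following assumptions.
\begin{enumerate}
\item[(A1)] $k/n\to p\in(0,1)$ and $\kappa\to\theta\in(0,\infty)$.
\item[(A2)] The \emph{norms} $c_1,\dots,c_q$ are fixed distinct points. Every founder holds one of them, and the number $n_h$ of founders at $c_h$ satisfies $\liminf n_h/n>p$.
\item[(A3)] The law $\nu$ is fixed, has compact support, and gives no mass to the norms or to the hyperplanes that bisect two norms.
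\end{enumerate}
For instance, if agents stay on average for a time $1/\lambda$ in the original units, then $\tau=1/(\lambda n)$ and $\theta=p/\lambda$. Taking $k$ proportional to $n$ is natural for fixed $q$, since the structurally stable clusters of~\cite{CFR} have between $k+1$ and $2k+1$ members. We put no such upper bound on the clusters.

All opinions remain in the convex hull $\Omega$ of the norms and the support of $\nu$. By scale invariance we assume $\diam\Omega=1$. Let $\sigma$ be the smallest distance between two norms, with $\sigma=1$ if $q=1$. The \emph{intake} of $c_h$ is
$$m_h=\nu\{y:\ |y-c_h|<|y-c_g|\text{ for all }g\ne h\},\qquad\text{and we set } m_*=\min_h m_h .$$
A norm is \emph{exposed} if it lies outside the convex hull of the support of $\nu$ and the other norms.

A state is \emph{$(\rho,\eta)$-intact} if each closed ball $B(c_h,\rho)$ contains at least $K$ agents and at most $\eta n$ agents lie outside all these balls. Let $T_{\rho,\eta}$ be the infimum of the times at which the state is not $(\rho,\eta)$-intact. The \emph{lifetime} with tolerance $\delta>0$ is $T_\delta=T_{\delta,\delta}$. A statement about all solutions holds \emph{with high probability} (w.h.p.) if it holds on an event that depends only on the turnover and whose probability tends to one.

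\section{Analysis}\label{sect:analysis}

We begin with deterministic estimates, which bound the motion of a norm in terms of the ages of its holders. We then compute lifetimes under random turnover, compare them with those of other interaction rules, and treat a case with fixed~$k$.

\subsection{Dynamical properties}

The first lemma collects three consequences of~\eqref{eq:nearest}. The third is a form of the semiconcavity of the squared distance to a measure~\cite{CCM}; on the line it is the estimate behind order preservation in~\cite{CFR}.

\begin{lemma}\label{lem:basic}
Every topological solution has the following properties.
\begin{enumerate}
\item If a ball centered at $x_i$ contains at least $K$ agents, then $i$ gives no weight to agents outside it.
\item Agents who share an opinion keep it as long as at least $K$ of them are present.
\item While $i$ and $j$ are both present, $e^{\kappa t}|x_i-x_j|$ is nondecreasing.
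\end{enumerate}
\end{lemma}
\begin{proof}
Claim~1 is immediate from \eqref{eq:budget}--\eqref{eq:nearest}. By Claim~1, in a group of at least $K$ agents with diameter $D$ all speeds are at most $\kappa D$. Hence $\dot D\le2\kappa D$, and Claim~2 follows from Gronwall's lemma.

For Claim~3, note that $(w_{i\ell})_\ell$ minimizes $\sum_\ell w_\ell|x_\ell-x_i|^2$ among all $w\in[0,1]^n$ with sum $K$. Comparing the weights of $i$ and $j$ in both directions gives
$$0\ge\sum_\ell(w_{i\ell}-w_{j\ell})\big(|x_\ell-x_i|^2-|x_\ell-x_j|^2\big)=-2K\langle\hat x_i-\hat x_j,x_i-x_j\rangle .$$
Therefore $\frac{d}{dt}|x_i-x_j|^2\ge-2\kappa|x_i-x_j|^2$. \qed
\end{proof}

Next we show that a newcomer joins the nearest norm, unless she is almost equidistant from two of them. Define the disjoint sets
$$V_h^\rho=\{y\in\Omega:\ |y-c_g|^2-|y-c_h|^2>4\rho\ \text{ for all }g\ne h\}.$$
Since $\diam\Omega=1$, every $y\in V_h^\rho$ satisfies
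\begin{equation}\label{eq:margin}
|y-c_g|>|y-c_h|+2\rho\qquad\text{for all }g\neq h .
\end{equation}

\begin{lemma}[Assimilation]\label{lem:sorting}
Let $\rho\le\sigma^2/16$ and $\eta n/K\le\sigma^2/8$. Along a topological solution, let agent $i$ arrive with opinion $\xi\in V_h^\rho$. Before time $T_{\rho,\eta}$, she stays in $V_h^\rho$ and gives no weight to agents in $B(c_g,\rho)$ for $g\ne h$. Moreover, at age $a$,
\begin{equation}\label{eq:sorting}
|\hat x_i-c_h|\le\rho+\eta n/K,\qquad |x_i-c_h|\le4\rho+e^{-\kappa a/2}|\xi-c_h| .
\end{equation}
This applies in particular to the founders at $c_h$.
\end{lemma}
\begin{proof}
Let $r=|x_i-c_h|$ and suppose $x_i\in V_h^\rho$. The ball $B(x_i,r+\rho)$ contains $B(c_h,\rho)$, so it carries all the weight of $i$. By~\eqref{eq:margin} it does not meet $B(c_g,\rho)$ for $g\ne h$. The weight outside $B(c_h,\rho)$ is thus at most $\eta n$, and
$$|\hat x_i-c_h|\le\rho+\frac{\eta n}{K}\min\{1,2r+\rho\}.$$
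The function $F(y)=|y-c_g|^2-|y-c_h|^2$ is affine and $2$-Lipschitz, with $F(c_h)\ge\sigma^2$. Hence $F(\hat x_i)\ge5\sigma^2/8>4\rho$ and $\frac d{dt}(F(x_i)-4\rho)\ge-\kappa(F(x_i)-4\rho)$. It follows that $x_i$ cannot leave $V_h^\rho$. Finally, $\dot r\le\kappa(|\hat x_i-c_h|-r)\le\kappa(2\rho-r/2)$, which gives the second bound in~\eqref{eq:sorting}. \qed
\end{proof}

Given $\rho$, the \emph{members} of $c_h$ are its founders and the newcomers who arrive in $V_h^\rho\setminus B(c_h,6\rho)$. Agents who are members of no norm are \emph{strays}. Membership depends on the turnover only, not on the solution. By (A3), the probability $m_h(\rho)$ that a newcomer is a member of $c_h$ tends to $m_h$ as $\rho\to0$, and the probability $\beta(\rho)$ that she is a stray tends to zero.

\subsection{Seniority}\label{sect:seniority}

In this subsection the turnover is any deterministic sequence of replacements with opinions in $\Omega$. Fix $A,\eps>0$, and for $\eta>0$ define
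$$L(a)=\eta n\,e^{65a/K},\qquad \Phi(a)=e^{-\kappa(a-L(a))}.$$
The lag $L(a)$ will bound the time that an agent of age $a$ has lost by interacting with strays and with agents of similar age. By (A1), we can fix $\eta$ so small that, for large $n$,
\begin{equation}\label{eq:eta}
56\,\eta n\le\sigma^2K,\qquad L'(An)\le\tfrac12,\qquad \kappa L(An)\le\eps n .
\end{equation}
We then fix any $\rho\in(0,\sigma^2/16]$. We assume that, up to a time $N$,
\begin{enumerate}
\item[(T1)] every interval of length $\ell$ contains at most $2\ell+\eta n/4$ replacement times;
\item[(T2)] at each time, at most $k$ agents have age at least $An$;
\item[(T3)] at each time, at most $\eta n/4$ agents are strays.
\end{enumerate}
The next two propositions hold for $n$ larger than a constant that does not depend on $N$, on the turnover or on the solution.

For a fixed norm $c_h$ and $0\le b\le t$, let $P_b(t)$ be the set of its members who arrived by time $b$ and are present at time $t$. The diameter of a set of agents is that of their opinions.

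\begin{proposition}[Seniority]\label{prop:seniority}
Assume \eqref{eq:eta} and (T1)--(T3). For every topological solution, if $t\le N$, $t<T_{\rho,\eta}$ and $|P_b(t)|\ge K$, then
$$\diam P_b(t)\le\Phi(t-b).$$
\end{proposition}
\begin{proof}
We use induction on $\lceil b/(\eta n)\rceil$. For $b=0$ the diameter is zero by Lemma~\ref{lem:basic}. Let $b>0$, and write $P=P_b(t)$, $D=\diam P$ and $a=t-b$. The functions $L$ and $\Phi$ are evaluated at $a$ unless stated otherwise.

The set $P$ only loses elements as $t$ grows. Hence the times under consideration form an interval that starts at $b$, and $D$ can only jump downwards. Initially $D\le1\le\Phi(0)$. Since $\Phi'=-\kappa\Phi+\kappa L'\Phi$, it suffices to prove that, almost everywhere,
\begin{equation}\label{eq:goal}
D\le2\Phi\quad\Longrightarrow\quad \dot D\le-\kappa D+\kappa L'\Phi .
\end{equation}
Indeed, $e^{\kappa t}(D-\Phi)$ is then nonincreasing as long as $D\le2\Phi$, so $D$ never exceeds~$\Phi$.

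Assume $D\le2\Phi$. Let $W$ be the set of agents who receive positive weight from some agent of $P$. By Lemma~\ref{lem:basic}, each of them is within distance $D$ of an agent of $P$. Let $b'=\max\{b-\eta n,0\}$ and $Q=P_{b'}(t)$, so that $Q\subset P\subset W$.

\emph{Step 1: much younger members are not in $W$.} Let $j$ be a member of $c_h$ who arrived at a time $s>b+L+\eta n$, and let $i\in P$. At time $s$, agent $i$ had age at least $\eta n$, so she was in $B(c_h,5\rho)$ by~\eqref{eq:sorting}, while $j$ was outside $B(c_h,6\rho)$. By Lemma~\ref{lem:basic}, for large $n$,
$$|x_i(t)-x_j(t)|\ge\rho\,e^{-\kappa(t-s)}\ge\rho\,e^{\kappa\eta n}\,\Phi>2\Phi\ge D .$$
Hence $j\notin W$.

\emph{Step 2: $W\setminus Q$ is small.} By Step~1, the members of $c_h$ in $W\setminus Q$ arrived during an interval of length at most $L+2\eta n$. By Lemma~\ref{lem:sorting}, a member of another norm is not in $B(c_h,\rho)$, and an agent of $W$ is not in $B(c_g,\rho)$ for $g\ne h$. So the members of other norms that belong to $W$ lie outside all the balls, and there are at most $\eta n$ of them. With (T1) and (T3) we obtain
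$$f:=|W\setminus Q|\le2(L+2\eta n)+\frac{\eta n}4+\eta n+\frac{\eta n}4\le8L .$$

\emph{Step 3: the agents of $P$ have nearly the same target.} Let $i,j\in P$. Suppose first that $|Q|<K$. Write $K\hat x_i=\sum_{\ell\in W}x_\ell-\sum_{\ell\in W}(1-w_{i\ell})x_\ell$, and likewise for $j$. In both cases the coefficients of the last sum are nonnegative and add up to $|W|-K\le f$. Since $\diam W\le3D$, we get $|\hat x_i-\hat x_j|\le3fD/K$.

Suppose now that $|Q|\ge K$. If $b'=0$, then $\diam Q=0$. Otherwise $a+\eta n<An$ by (T2), and the induction hypothesis and~\eqref{eq:eta} give
$$\diam Q\le\Phi(a+\eta n)\le e^{-\kappa\eta n/2}\,\Phi .$$
In either case $2\diam Q\le\eta\Phi\le L\Phi/K$ for large $n$. If $y$ is the opinion of an agent of $Q$, then both $\hat x_i$ and $\hat x_j$ are within $\diam Q+2fD/K$ of $y$.

Whatever the size of $Q$, we have thus shown that
$$|\hat x_i-\hat x_j|\le\frac{4fD}K+\frac{L\Phi}K\le\frac{65L}K\,\Phi=L'\Phi .$$
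For a pair $i,j$ that attains the diameter, \eqref{eq:model} gives $\dot D\le-\kappa D+\kappa|\hat x_i-\hat x_j|$ almost everywhere. This proves~\eqref{eq:goal}. \qed
\end{proof}

Order the members of $c_h$ by age, using a fixed order among founders. The $K$ oldest ones form the \emph{core} of $c_h$. Let $a_h(t)$ be the age of the youngest agent in the core. We set $a_h(t)=\infty$ if she is a founder, and $a_h(t)=0$ if $c_h$ has fewer than $K$ members. The next result reduces the persistence of the norms to a purely demographic condition.

\begin{proposition}[Old cores preserve norms]\label{prop:persistence}
Assume \eqref{eq:eta}, (T1)--(T3) and
\begin{equation}\label{eq:T4}
\sum_{s:\,t_s\le N}e^{-\kappa a_h(t_s)}\le e^{-2\eps n}\qquad\text{for every }h .
\end{equation}
Then $T_{\rho,\eta}\ge N$ for every topological solution.
\end{proposition}
\begin{proof}
Suppose that $T=T_{\rho,\eta}<N$. Nobody moves before $t_1$, so $T>0$. By~\eqref{eq:T4}, up to time $N$ every norm has a core and $a_h\ge2\eps n/\kappa$. For $t<T$, Proposition~\ref{prop:seniority}, (T2) and~\eqref{eq:eta} show that the core of $c_h$ has diameter at most $e^{\eps n-\kappa a_h(t)}$. If $a_h(t)=\infty$, this follows from Lemma~\ref{lem:basic}.

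Let $z(t)$ be the opinion of the oldest member of $c_h$. Its speed is at most $\kappa$ times the diameter of the core. As $a_h$ grows at unit rate between replacements, $z$ moves by at most $e^{\eps n-\kappa a_h(t_s)}$ during $[t_s,t_{s+1})$. If the oldest member leaves at $t_{s+1}$, her successor was in the core, so the jump of $z$ obeys the same bound. Summing over $s$ gives $|z(t)-c_h|\le2e^{-\eps n}$ for $t<T$.

All agents in the core are within $e^{-\eps n}$ of $z$. The same holds for all founders of $c_h$, since either they all belong to the core or they have not moved. A member of age $a\ge3\eta n$ outside the core has $a<An$ by (T2), so $L(a)\le\eta n+a/2$. By Proposition~\ref{prop:seniority} she is within $\Phi(a)\le e^{-\kappa\eta n/2}$ of $z$. All remaining agents are strays or newcomers of age less than $3\eta n$, and there are at most $7\eta n$ of them. For large $n$, the state is therefore $(\rho/10,7\eta)$-intact on $[0,T)$.

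By~\eqref{eq:eta}, Lemma~\ref{lem:sorting} applies with these new parameters. Let $a_0=\frac2\kappa\log\frac{10}\rho$. Before $T$, all founders and all members of age at least $a_0$ are within $\rho/2$ of their norm. Consider the founders and the members of age greater than $a_0$ who are present at time $T$. By continuity they remain within $\rho$ of their norm on some interval $[T,T')$. They include all the cores, and all but $2a_0+\eta n/2\le\eta n$ agents. So the state is $(\rho,\eta)$-intact on $[T,T')$, contrary to the definition of $T$. \qed
\end{proof}

\subsection{Lifetime of the norms}

We now consider random turnover. Let $\omega=e^\theta-1$ and $\psi(v)=v\log v$, and let $H(u\|m)=u\log\frac um+(1-u)\log\frac{1-u}{1-m}$. Define $m_c=\frac{p+\omega}{1+\omega}\in(p,1)$ and
\begin{equation}\label{eq:gamma}
\gamma(m)=\begin{cases}
H(p\|m)&\text{if }p<m\le m_c,\\[2pt]
\psi(1+\omega)-\psi(p+\omega)+\psi(p)+\omega\log m\quad&\text{if }m_c\le m\le1 .
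\end{cases}
\end{equation}
The two expressions agree at $m_c$, so $\gamma$ is continuous, positive and increasing.

Let $U_a$ be the number of agents, among the $n$ present at a given time, who survive the next $a$ replacements. The following sum weighs the probability that a core is younger than $a$ against the displacement $e^{-\kappa a}$ that this allows.

\begin{lemma}\label{lem:rate}
For every $m\in(p,1]$,
$$G_n(m):=\sum_{a=0}^\infty e^{-\kappa a}\,\Prob\big(\Bin(U_a,m)\le k\big)=e^{-\gamma(m)n+o(n)} .$$
\end{lemma}
\begin{proof}
The chain $U_a$ moves from $j$ to $j-1$ with probability $j/n$, and otherwise stays put. Its hitting time $R_u$ of $u$ is a sum of independent geometric variables, so
$$\Exp\,e^{-\kappa R_u}=\prod_{j=u+1}^n\Big(1+\frac{n(e^\kappa-1)}j\Big)^{-1}.$$
The sum $\sum_ae^{-\kappa a}\Prob(U_a=u)$ lies between $\Exp\,e^{-\kappa R_u}$ and $(1-e^{-\kappa})^{-1}\Exp\,e^{-\kappa R_u}$. Up to a factor $O(n)$, then, $G_n(m)$ is the maximum over $u$ of $\Exp\,e^{-\kappa R_u}\,\Prob(\Bin(u,m)\le k)$.

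Let $m<1$ and $u=vn$. By Stirling's formula this product is $e^{-nJ(v)+o(n)}$, uniformly in $v\in[0,1]$, where
$$J(v)=\psi(1+\omega)-\psi(v+\omega)+\psi(v)+\mathbf 1_{\{v>p/m\}}\,vH(p/v\,\|\,m).$$
The function $J$ decreases on $[0,p/m]$. For $v>p/m$ its derivative is $\log\frac{v-p}{(1-m)(v+\omega)}$, which is increasing and vanishes at $v^*=(p+(1-m)\omega)/m$. We have $v^*\ge1$ exactly when $m\le m_c$, and then $\min J=J(1)=H(p\|m)$. Otherwise $\min J=J(v^*)$, and substituting $\frac{v^*-p}{1-m}=v^*+\omega=\frac{p+\omega}m$ gives the second line of~\eqref{eq:gamma}.

If $m=1$, the maximum is attained at $u=k$, which gives the second line directly. \qed
\end{proof}

\begin{theorem}[Exponential lifetime]\label{thm:lower}
Assume (A1)--(A3), random turnover and $m_*>p$. For all $\delta,\eps>0$, w.h.p.\ every topological solution satisfies
$$T_\delta\ge e^{(\gamma(m_*)-\eps)n}.$$
\end{theorem}
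\begin{proof}
Write $\gamma=\gamma(m_*)$. Choose $\chi>0$ such that $m_h$ and $\liminf n_h/n$ exceed $p+4\chi$ for all $h$. It suffices to prove that $T_\delta\ge N:=e^{(\gamma-4\eps)n}$ w.h.p.\ whenever $4\eps<\min\{\gamma,\theta\chi\}$. Choose, in this order, an integer $A\ge(\gamma+2)/p$, a number $\eta\le\delta$ that satisfies~\eqref{eq:eta}, and $\rho\le\min\{\delta,\sigma^2/16\}$ so small that, for all $h$,
$$m_h(\rho)>p+3\chi,\qquad\gamma(m_h(\rho))\ge\gamma-\eps,\qquad2\beta(\rho)^{\eta/4}\le e^{-\gamma-1}.$$
Since $T_\delta\ge T_{\rho,\eta}$, we only need to verify the hypotheses of Proposition~\ref{prop:persistence}.

Condition (T1) holds because $t_s=s$. Conditions (T2) and (T3) need only be checked at integer times. At a given time they fail with probability at most $\binom nK(1-K/n)^{An}\le2^ne^{-AK}$ and $2^n\beta(\rho)^{\eta n/4}$, respectively. Both bounds are at most $e^{-(\gamma+1)n}$ for large $n$, so w.h.p.\ both conditions hold up to time $N$.

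To verify~\eqref{eq:T4}, consider first the terms with $s\le n^2$. Given their number, the founders present after $s$ replacements are a uniform sample of all founders. The number $M_h(s)$ of members of $c_h$ is then the sum of a hypergeometric and an independent binomial variable, with $n$ trials in total and mean at least $(p+3\chi)n$. Hoeffding's inequality, which also covers sampling without replacement~\cite{Hoeffding}, gives for large $n$
\begin{equation}\label{eq:hoeffding}
\Prob\big(M_h(s)<K+\chi n\big)\le e^{-2\chi^2n}\qquad\text{for every }s .
\end{equation}
If $M_h(s)\ge K+\chi n$, then either the core consists of founders or at least $\chi n$ agents arrived after all of it. In both cases $a_h(s)\ge\chi n$. So w.h.p.\ these terms add up to at most $(n^2+1)e^{-\kappa\chi n}=o(e^{-2\eps n})$.

Now let $s>n^2$, and let $Z_a(s)$ be the number of members of $c_h$ of age at least $a$ at time $s$. By the definition of $a_h$,
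$$e^{-\kappa a_h(s)}\le e^\kappa\sum_{a=0}^se^{-\kappa a}\,\mathbf 1_{\{Z_a(s)\le k\}} .$$
Mark the newcomers who are members of $c_h$, and mark each founder independently with probability $m_h(\rho)$. The number of marked agents of age at least $a$ then has the law of $\Bin(U_a,m_h(\rho))$. It equals $Z_a(s)$ on the event $\mathcal E$ that all founders have left by time $n^2$, and $\Prob(\mathcal E)\ge1-ne^{-n}$. By Lemma~\ref{lem:rate},
$$\Exp\Big[\mathbf 1_{\mathcal E}\sum_{n^2<s\le N}e^{-\kappa a_h(s)}\Big]\le Ne^\kappa G_n(m_h(\rho))\le e^{-3\eps n+o(n)} .$$
Markov's inequality shows that~\eqref{eq:T4} holds w.h.p. \qed
\end{proof}

Regular spacing of the replacements is not needed for an exponential lifetime.

\begin{corollary}[Poisson turnover]
In Theorem~\ref{thm:lower}, let the times $t_s$ instead form an independent Poisson process of unit rate. For every $\delta>0$ there is $c>0$ such that w.h.p.\ every topological solution satisfies $T_\delta\ge e^{cn}$.
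\end{corollary}
\begin{proof}
Choose the constants as above, with $\eps\le\theta\chi/16$, $A\ge4/p$ and $\eta\le\chi$. Each of the following events has probability at most $e^{-c'n}$, for some $c'>0$:
\begin{itemize}
\item a given interval of length $\ell$ contains more than $2\ell+\eta n/8$ replacements;
\item a given interval of length $An-2$ contains fewer than $An/2$ replacements;
\item at least $K$ agents survive $\lceil An/2\rceil$ given consecutive replacements;
\item after a given replacement $s$, (T3) fails or $M_h(s)<K+\chi n$.
\end{itemize}
The first two are Poisson tail bounds, and the others follow as in the previous proof. Take a union bound over replacements and over intervals with integer endpoints. If $c$ is small, then w.h.p.\ (T1)--(T3) hold and $M_h\ge K+\chi n$ up to time $N=e^{cn}$. Then $a_h\ge\chi n/4$ by (T1), and~\eqref{eq:T4} follows for small $c$. \qed
\end{proof}

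We turn to upper bounds. A norm can be lost by \emph{collapse}, when it runs short of holders, or by \emph{erosion}, when many small displacements add up. If $c_h$ is exposed, there are a unit vector $\mathbf e$ and $\alpha>0$ such that
$$\varphi(y):=\langle\mathbf e,y-c_h\rangle\ge\alpha\quad\text{on the support of $\nu$ and at the other norms.}$$
The next lemma does not use the nearest-neighbor condition~\eqref{eq:nearest}.

\begin{lemma}[Erosion]\label{lem:erosion}
Let $c_h$ be exposed, $\delta\le\alpha/2$ and $\eps>0$. Under random turnover, mark the newcomers who arrive in a fixed set of $\nu$-measure $m>p$. Then w.h.p.\ the following holds. Every $k$-neighbor solution in which unmarked newcomers satisfy $\varphi(x_i)\ge3\alpha/4$ before $T_\delta$ has $T_\delta\le e^{(\gamma(m)+\eps)n}$.
\end{lemma}
\begin{proof}
Let $\mu(t)=\min_i\varphi(x_i(t))$, so that $\mu(0)=0$. Before $T_\delta$ we have $\mu\le\delta\le\alpha/2$. There $\mu$ is nondecreasing, because neither averaging nor an arrival with $\varphi\ge\alpha$ can lower it.

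Let $\pi_a=\Prob(\Bin(U_a,m)\le k)$. The terms with $a>n^2$ are negligible in Lemma~\ref{lem:rate}, so we can fix $a\le n^2$ with $e^{-\kappa a}\pi_a\ge e^{-\gamma(m)n-o(n)}$. Divide time into blocks of length $2n^2+1$. For the block that starts at time $s$, let $b=s+n^2$. Call the block \emph{successful} if every seat is renewed during $(s,b]$ and at most $k$ marked agents are present at both times $b$ and $b+a$. Blocks are successful independently, each with the same probability, which is at least $\pi_a/2$.

Consider a successful block that ends before $T_\delta$, and let $v_i=\varphi(x_i)-\mu(b)$. From time $b$ to the end of the block, all $v_i$ are nonnegative, so $\dot v_i\ge-\kappa v_i$. During $[b+a,b+a+1)$, the agents who arrived after $b$ therefore have $v_i\ge\frac\alpha2e^{-\kappa a}$, and the unmarked ones have $v_i\ge\alpha/4$. At most $k$ agents are of neither kind. By~\eqref{eq:budget}, everybody gives total weight at least one to agents of these two kinds, so
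$$\dot v_i\ge-\kappa v_i+\frac{\tau\alpha}4e^{-\kappa a}\qquad\text{for all }i .$$
Thus $\mu$ increases by at least $\frac{\tau\alpha}4e^{-\kappa(a+1)}$ during the block.

The number of successful blocks completed by time $N=e^{(\gamma(m)+\eps)n}$ is binomial, with mean at least $e^{\kappa a+\eps n-o(n)}$. W.h.p.\ it exceeds half its mean. If $T_\delta>N$, then, since $\tau=\kappa/K$, we get $\mu(N)\ge e^{\eps n-o(n)}$. This contradicts $\mu\le\delta$. \qed
\end{proof}

\begin{theorem}[Sharpness]\label{thm:upper}
Assume (A1)--(A3) and random turnover.
\begin{enumerate}
\item If $m_*<p$, there is a constant $C$ such that, for all small $\delta>0$, w.h.p.\ every topological solution satisfies $T_\delta\le Cn$.
\item Let $m_*>p$, and assume that $m_*\le m_c$ or that some norm with intake $m_*$ is exposed. For every $\eps>0$ and all small enough $\delta>0$, w.h.p.\ every topological solution satisfies
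$$\Big|\frac1n\log T_\delta-\gamma(m_*)\Big|\le\eps .$$
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a norm $c_h$ with intake $m_*$, exposed if possible. Take $\delta$ so small that Lemma~\ref{lem:sorting} applies with $\rho=\eta=\delta$, and define membership with $\rho=\delta$. Mark the agents who are not members of any norm other than $c_h$. A newcomer is marked with probability $m=1-\sum_{g\ne h}m_g(\delta)$, which decreases to $m_*$ as $\delta\to0$. By Lemma~\ref{lem:sorting} and~\eqref{eq:margin}, before $T_\delta$ all agents in $B(c_h,\delta)$ are marked. Hence $T_\delta\le t$ whenever at most $k$ marked agents are present at time $t$.

Claim~1: Choose $\delta$ and an integer $C$ with $m+e^{-C}<p$. By Chebyshev's inequality, w.h.p.\ at time $Cn$ there are at most $(e^{-C}+o(1))n$ founders and at most $(m+o(1))n$ marked newcomers. So $T_\delta\le Cn$, and the same bound holds for smaller $\delta$.

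Claim~2: The lower bound is Theorem~\ref{thm:lower}. Suppose first that $m_*\le m_c$, and divide time into blocks of length $n^2$. Consider the event that, in a given block, every seat is renewed and at most $k$ agents are marked at the end. These events are independent, and each has probability at least $\frac12\Prob(\Bin(n,m)\le k)=e^{-H(p\|m)n+o(n)}$. For small $\delta$ we have $H(p\|m)\le\gamma(m_*)+\eps/2$, so w.h.p.\ one of them occurs before time $e^{(\gamma(m_*)+\eps)n}$.

Suppose instead that $c_h$ is exposed, and take $\delta$ so small that $\delta+\delta n/K\le\alpha/4$. An unmarked newcomer is a member of some $c_g\ne c_h$. She arrives with $\varphi(x_i)\ge\alpha$, and before $T_\delta$ she has $\varphi(\hat x_i)\ge3\alpha/4$ by~\eqref{eq:sorting}. So she keeps $\varphi(x_i)\ge3\alpha/4$. Lemma~\ref{lem:erosion} and the continuity of $\gamma$ give the upper bound. \qed
\end{proof}

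\subsection{Comparison with other interaction rules}

Suppose that a planner wishes to preserve a norm and may assign $k$ neighbors to each agent at each time, knowing all ages and all future replacements. If the norm is exposed, the planner cannot improve on the nearest neighbors at the exponential scale.

\begin{theorem}[Optimality of topological interactions]\label{thm:optimal}
Assume (A1)--(A3), random turnover and $q=1$. Let the norm be at distance $\alpha>0$ from the convex hull of the support of $\nu$, and let $0<\delta\le\alpha/2$ and $\eps>0$. Then w.h.p.\ every $k$-neighbor solution has $T_\delta\le e^{(\gamma(1)+\eps)n}$, and every topological solution has $T_\delta\ge e^{(\gamma(1)-\eps)n}$, where
$$\gamma(1)=\int_p^1\log\Big(1+\frac{e^\theta-1}v\Big)\,dv .$$
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:erosion} with all newcomers marked, and the lower bound is Theorem~\ref{thm:lower}. The integral equals the second line of~\eqref{eq:gamma} at $m=1$. \qed
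\end{proof}

At the other extreme are the \emph{reciprocal} dynamics $\dot x_i=\sum_jw_{ij}(t)(x_j-x_i)$, with bounded weights $w_{ij}=w_{ji}\ge0$ that may depend on the past and on the opinions, but not on future replacements. For them we use a standard moment computation, in the spirit of~\cite{Carletti,HM}.

\begin{proposition}[Reciprocal interactions forget]\label{prop:reciprocal}
Let the mean $\bar\xi$ of $\nu$ be at distance greater than $3\delta$ from the convex hull of the norms. Under random turnover, any reciprocal dynamics satisfies $T_\delta\le\lceil n\log(2/\delta)\rceil$ with probability at least $1-4/(\delta^2n)$.
\end{proposition}
\begin{proof}
The vector $Y=\frac1n\sum_ix_i-\bar\xi$ is constant between replacements. Given the past, $Y(s+1)$ has mean $(1-1/n)Y(s)$ and total variance at most $1/n^2$. Hence $|\Exp Y(s)|\le e^{-s/n}$ and $\Exp|Y(s)-\Exp Y(s)|^2\le1/n$. At $s=\lceil n\log(2/\delta)\rceil$, Chebyshev's inequality gives $|Y(s)|\le\delta$ with the stated probability. The state is then not $(\delta,\delta)$-intact, because the average of an intact state is within $2\delta$ of the convex hull of the norms. \qed
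\end{proof}

\subsection{Special case: scalar opinions and fixed $k$}\label{sect:special}

On the line, with all newcomers on one side of the norm, seniority can hold exactly. The next result does not use (A1)--(A3) and allows any order of departures.

\begin{proposition}[Bounded attention]
Let $d=1$, $1\le k<n$ and $t_s=s$. Let all founders hold opinion $0$ and all newcomers arrive in $[\alpha,1]$, with $\alpha>0$. Set $\kappa'=(k-\frac12)\tau$ and $\zeta=e^{-\kappa'(n-K)}$, and assume $e^{-\kappa'}\le\alpha/6$. For every topological solution, as long as $(1+\kappa)\zeta t\le\alpha/2$, every agent of age $a$ satisfies
$$0\le x_i(t)\le(1+\kappa)\zeta t+e^{-\kappa'a},$$
where the last term can be omitted for founders. In particular, for fixed $k$, $\tau$ and $\delta\le\alpha$ and for large $n$, we have $T_\delta\ge\frac{\delta}{2(1+\kappa)}e^{\kappa'(n-K)}$.
\end{proposition}
\begin{proof}
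Label the agents from oldest to youngest, and let $y_j=x_j-x_1$. We claim that founders have $y_j=0$, and that each newcomer $j\ge2$ of age $a$ has
\begin{equation}\label{eq:ladder}
0<y_j\le e^{-\kappa'a},\qquad y_j\ge3y_{j-1}.
\end{equation}

Start from such a state. For a short time the founders stay together: if there are at least $K$ of them they do not move, and otherwise they all average the same agents $1,\dots,K$. Each newcomer is strictly closer to all her elders than to any younger agent. Hence agent $j$ averages the agents $1,\dots,K$ if $j\le K$ and the agents $j-k,\dots,j$ if $j\ge K$, up to exchanging founders. With $S_j=y_{j-k}+\dots+y_j$, we obtain
$$\dot y_j=-\kappa y_j\quad(j\le K),\qquad\dot y_j=-\kappa y_j+\tau(S_j-S_K)\quad(j\ge K).$$
The differences $g_j=y_{j+1}-3y_j$ then satisfy $\dot g_j=-\kappa g_j$ for $j<K$, and
$$\dot g_j=-\kappa g_j+\tau(g_{j-k}+\dots+g_j)+2\tau S_K\qquad(j\ge K).$$
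Since $S_K\ge0$, they remain nonnegative. Consequently $S_K\le S_j\le\frac32y_j$ for $j\ge K$, and $-\kappa y_j\le\dot y_j\le-\kappa'y_j$ for all $j$. The claim thus persists until the next replacement.

While the claim holds we have $y_K\le\zeta$, because agent $K$ is a founder or has age at least $n-K$. So $x_1$ increases at speed $\tau S_K\le\kappa\zeta$ and jumps by at most $y_2\le\zeta$ at a departure. This gives $0\le x_1(t)\le(1+\kappa)\zeta t$.

A departure preserves~\eqref{eq:ladder}; when the oldest agent leaves, this follows from $y_{j+1}-y_2\ge3(y_j-y_2)$. An arrival preserves it too, because the newcomer has $1\ge y_n\ge\alpha/2\ge3e^{-\kappa'}\ge3y_{n-1}$. This proves the claim and the bound on $x_i$. Finally, while $(1+\kappa)\zeta t\le\delta/2$, only a bounded number of agents lie outside $[0,\delta]$, which gives the bound on $T_\delta$. \qed
\end{proof}

\section{Conclusion}\label{sect:conclusion}

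The difference between topological and metric interactions, which~\cite{CFR} observed for a single disruption, becomes exponential under turnover. Consider a consensus that all newcomers oppose from the same side. The metric model
$$\dot x_i=\sum_{j:\,|x_j-x_i|<r}(x_j-x_i)$$
is reciprocal, so for every radius $r$ it loses this consensus in a bounded number of generations. Under (A1), topological interactions keep it for $e^{\gamma(1)n+o(n)}$ generations, which is the largest rate possible with $k$ neighbors. They do so without any stubborn agent and without any memory of the original opinion.

Formula~\eqref{eq:gamma} also shows that attention should be limited, but not too much. Fix the mean stay $1/\lambda$ in the original time units, so that $\theta=p/\lambda$. Then $\gamma(1)$ tends to zero both as $p\to1$, when the elders listen to recent arrivals, and as $p\to0$, when newcomers are assimilated slowly. The rate is therefore largest at an intermediate level of attention.

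Several cases remain open. We have not treated the critical intake $m_*=p$. When $m_*>m_c$ and no norm of smallest intake is exposed, displacements in different directions may cancel, and we have only shown that $\gamma(m_*)$ is a lower bound on the rate. We also do not know the exact rate under Poisson turnover, or the lifetime for $k=o(n)$ outside the setting of Section~\ref{sect:special}.

\end{document}
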